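# Two-Echelon Lot-Sizing with Unlimited Fleets of Two Vehicle Sizes: From Polynomial to Quasi-Polynomial to NP-Hard

Claude

*Autonomous unpublished manuscript*

We study a serial supply chain in which a warehouse receives a product on vehicles of capacity $C_1$ and ships it to a retailer on vehicles of capacity $C_2$ over $T$ periods. With one vehicle per echelon and period, this two-echelon lot-sizing problem is polynomially solvable. We ask what happens when any number of vehicles may be hired, at a fixed charge each. For time-invariant charges and linear time-invariant holding costs, the answer depends on the holding rates $h_1$ at the warehouse and $h_2$ at the retailer. If $h_1\le h_2$, we solve the problem in $O(T^7)$ operations. For fixed $h_1>h_2>0$ and $\gamma=h_1/(h_1-h_2)$, we solve it in $T^{6\log_\gamma T+O(1)}$ operations, and we prove that the exponent is optimal up to an absolute constant factor under the Exponential Time Hypothesis (ETH). Under ETH this case is therefore neither polynomial nor NP-hard. If the holding rates are part of the input, the problem is weakly NP-complete, even when $C_1=C_2+1$. Finally, with concave time-varying costs, the problem is solvable in time polynomial in $T$ and $\min\{C_1,C_2\}/\gcd(C_1,C_2)$.

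*Key words*: two-echelon lot-sizing, full truckload costs, heterogeneous vehicles, dynamic programming, quasi-polynomial algorithm, exponential time hypothesis

---

## 1. Introduction

Goods rarely reach and leave a warehouse on the same kind of vehicle. A load that fills the inbound containers exactly will usually leave the last outbound truck partly empty. The planner must then choose between paying for empty space and holding stock at one of the two locations.

Kulkarni and Bansal (preprint) model this choice as a two-echelon lot-sizing problem (2-ELS) with different inbound and outbound capacities. In their model, each vehicle is either used once in a period or not used. A firm that buys transportation from carriers can instead order as many vehicles of a given size as it needs. We ask whether the problem remains tractable in that case.

It is reasonable to expect that it does. There are still only two capacities, and unlimited fleets of one size are known to be tractable in a single echelon. We show that the answer is more delicate, even when the demands are the only data that change over time.

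### 1.1. Problem Definition and Contributions

Let $T\ge2$, let the demands $d_1,\dots,d_T$ be nonnegative integers, and let the capacities $C_1,C_2$ be positive integers. In period $t$, the inbound and outbound quantities are $x_t^1$ and $x_t^2$. The closing stocks at the warehouse and the retailer are $s_t^1$ and $s_t^2$. The problem with unlimited fleets, denoted by 2-ELS-F, is

$$\text{Minimize}\quad \sum_{t=1}^T\sum_{e=1}^2\big(F_t^e(x_t^e)+h_t^e(s_t^e)\big)$$

$$\text{s.t.}\quad s_{t-1}^1+x_t^1=s_t^1+x_t^2,\qquad s_{t-1}^2+x_t^2=d_t+s_t^2,\qquad x_t^e,\,s_t^e\ge0,\qquad s_0^e=s_T^e=0 .$$

The holding costs $h_t^e(\cdot)$ are concave. A vehicle of echelon $e$ with load $x\in[0,C_e]$ costs $f_t^e(x)$, where $f_t^e$ is concave, may include a fixed charge, and satisfies $f_t^e(0)=0$. By concavity, at most one vehicle per echelon and period needs to be partly loaded. Hence

$$F_t^e(x)=\lfloor x/C_e\rfloor\, f_t^e(C_e)+f_t^e(x \bmod C_e).$$

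Our main subject is the *stationary* case, denoted by 2-ELS-FS, in which

$$F_t^e(x)=q_e\lceil x/C_e\rceil,\qquad h_t^e(s)=h_e\,s,$$

for nonnegative integers $q_1,q_2,h_1,h_2$. Time-invariant unit transportation costs would only add a constant. We write

$$C_{\min}=\min\{C_1,C_2\},\qquad C_{\max}=\max\{C_1,C_2\},\qquad g=\gcd(C_1,C_2),\qquad \kappa=C_{\min}/g.$$

When $h_1>h_2>0$, we also write

$$\rho=\frac{h_1}{h_2},\qquad \gamma=\frac{h_1}{h_1-h_2},\qquad K=\lfloor\log_\gamma T\rfloor .$$

Upper bounds count arithmetic operations, including integer division, and cost evaluations. The binary length of an instance is $|I|$.

**Contributions of this paper.** Table 1 lists our results. The lower bounds hold even when $C_1=C_2+1$.

| Costs | Algorithm | Lower bound |
|---|---|---|
| Stationary, $h_1\le h_2$ or $h_2=0$ | $O(T^7)$ (Theorem 2) | |
| Stationary, fixed $h_1>h_2>0$ | $T^{6\log_\gamma T+O(1)}$ (Theorem 2) | No $T^{c\log_\gamma T}\lvert I\rvert^{O(1)}$ time under ETH (Theorem 4) |
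| Stationary, $h_1>h_2>0$ in the input | $T^{O(1+\log_\gamma T)}$ (Theorem 2) | NP-complete (Theorem 5) |
| Concave, time-varying | $O(T^{16}\kappa^6)$ (Theorem 3) | No $\kappa^{c}\lvert I\rvert^{O(1)}$ time under ETH (Theorem 4) |

**Table 1** Complexity of two-echelon lot-sizing with unlimited fleets. Here $c>0$ is an absolute constant.

**Significance of the results.** Under ETH, the first two rows give an exact threshold: for fixed positive holding rates, 2-ELS-FS is polynomial if and only if $h_1\le h_2$. Beyond the threshold, for example at $h_1=2$ and $h_2=1$, its complexity is $T^{\Theta(\log T)}$. We know of no earlier lot-sizing model that has been shown to lie between polynomial and NP-hard in this way.

Both bounds come from one mechanism. An optimal plan can pass stock along a chain that alternates between full inbound loads and full outbound loads. Each alternation multiplies the time spanned by the chain by at least $\gamma$, so there are only $O(1+\log_\gamma T)$ of them. Conversely, each alternation can be made to encode a choice among polynomially many numbers.

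### 1.2. Practical Setting and Key Features

The condition $h_1\le h_2$ is the usual assumption that stock becomes more expensive as it moves downstream. The reverse is natural when the intermediate facility is a port terminal or a cross-dock, where space is scarce.

Our hard instances use very large capacities and demands, and Theorem 3 shows that large capacities are necessary. In particular, if one capacity divides the other, then $\kappa=1$ and 2-ELS-F is polynomial for all concave costs.

**Organization of the paper.** Section 2 reviews related work. Section 3 describes optimal plans and gives the algorithms for 2-ELS-FS. Section 4 treats concave costs, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Literature Review

**Single-Echelon Problems.** Lot-sizing is polynomial with a constant capacity (Florian and Klein 1971) and NP-hard with time-varying capacities (Florian et al. 1980). A charge per batch of constant size also gives a polynomial problem (Pochet and Wolsey 1993, Li et al. 2004). With time-varying batch sizes, Akbalik and Rapine (2013) prove NP-hardness as soon as one cost parameter also varies. Dynamic programming over a finite set of cumulative production levels, which we use, appears in Kırca (1990). Mehiri et al. (2026) develop it for general production bounds.

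**Multi-Echelon Problems.** We separate bounds on the quantity shipped from charges per vehicle.

*Bounded shipments.* Van Hoesel et al. (2005) solve the two-echelon problem with a constant capacity in the first echelon. Ahmed et al. (2016) give a polynomial algorithm for concave-cost flows in a grid with a fixed number of rows, a fixed number of capacity values, and sources and sinks in at most two rows. This covers one vehicle per period in each of two echelons. Kulkarni and Bansal give dynamic programs for that case and for three extensions with a second vehicle or with outsourcing. These algorithms enumerate the number of full loads, which has polynomially many values only when the fleets are small.

*Charges per vehicle.* Lee et al. (2003) solve a two-echelon model with a charge per outbound vehicle and no inbound vehicle capacity. The closest work is by Goisque and Rapine (2016), who give a polynomial algorithm for a serial model with the same batch size and capacity at every level. The thesis of Goisque (2017) also reports NP-hardness results and 2-approximation algorithms for level-dependent batch sizes or capacities, in a model where the number of levels is part of the input. We have not been able to consult its full text. We are not aware of a hardness result for two echelons with stationary costs, or of any result in which the ratio $h_1/h_2$ determines the exponent.

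**Tools.** Lemma 1 is a finite-step version of the classical cycle-free property of concave-cost flows. We also use the optimality conditions for linear minimum-cost flows (Ahuja et al. 1993, Chapter 9). Splitting a Subset Sum instance into groups and listing the subset sums of each group goes back to Horowitz and Sahni (1974). Megiddo and Vishkin (1988) used a similar grouping to give evidence that a problem solvable in $n^{O(\log n)}$ time is not polynomial.

## 3. Exact Algorithms for 2-ELS-FS

We construct a small set that contains the cumulative shipments of an optimal plan, and then search it by dynamic programming. Lemmas 1, 2 and 4 hold for the general problem 2-ELS-F.

### 3.1. Definitions and Characteristics of Optimal Plans

For $t\in\{0,\dots,T\}$, let $X_t$, $Y_t$ and $D_t$ be the sums of $x^1$, $x^2$ and $d$ over periods $1,\dots,t$. Then $s_t^1=X_t-Y_t$ and $s_t^2=Y_t-D_t$. A plan is a pair of nondecreasing sequences with $X_t\ge Y_t\ge D_t$, $X_0=Y_0=0$ and $X_T=Y_T=D_T$.

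The set of plans is compact. Each $F_t^e$ is concave on every interval $[nC_e,(n+1)C_e]$, so the objective is lower semicontinuous. The following plan therefore exists.

**Definition 1** (*Canonical plan*). *An optimal plan is canonical if it minimizes $\sum_t(X_t+Y_t)$ among all optimal plans.*

**Definition 2** (*Fractional periods and runs*). *Period $t$ is a fractional inbound period (FIP) if $x_t^1$ is not a multiple of $C_1$. It is a fractional outbound period (FOP) if $x_t^2$ is not a multiple of $C_2$. Cutting $\{0,\dots,T\}$ between $t-1$ and $t$ at every FIP $t$ gives the inbound runs. Cutting it at every FOP gives the outbound runs.*

Thus $X_t$ is constant modulo $C_1$ on an inbound run, and $Y_t$ is constant modulo $C_2$ on an outbound run.

**Definition 3** (*Chain and depth*). *An inbound run and an outbound run touch if they share a time $t$ with $s_t^1=0$. An outbound run is anchored if it contains a time $t$ with $s_t^2=0$. A chain of length $m$ is a sequence of runs $R_0,\dots,R_m$ in which consecutive runs touch and $R_m$ is anchored. The depth of a run is the least length of a chain that starts with it.*

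Consider the graph whose vertices are the symbols $X_t,Y_t,D_t$. Its edges are $X_{t-1}X_t$, $Y_{t-1}Y_t$, $X_tY_t$ and $Y_tD_t$, with values $x_t^1$, $x_t^2$, $s_t^1$ and $s_t^2$. The objective is a sum of functions of these values. The vertices $D_0,\dots,D_T$ and $X_0,Y_0,X_T,Y_T$ are *fixed*, and each of them equals a cumulative demand.

For $\eta>0$, an edge with value $v$ and cost function $\varphi$ is *$\eta$-free* if $v\ge\eta$ and $\varphi(v-\eta)+\varphi(v+\eta)\le2\varphi(v)$. The following edges are $\eta$-free:

- (F1) an inventory edge with $v\ge\eta$;
- (F2) a shipment edge of echelon $e$ such that $(v-\eta,v+\eta)$ contains no multiple of $C_e$;
- (F3) a shipment edge of echelon $e$ with $v\ge\eta$, if $\eta$ is a multiple of $C_e$.

The first two cases follow from concavity. The third follows from $F_t^e(v+C_e)=F_t^e(v)+f_t^e(C_e)$.

**Lemma 1.** *In a canonical plan, for every $\eta>0$, each vertex is joined to a fixed vertex by a path of at most $2T$ edges, none of which is $\eta$-free.*

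*Proof.* Delete the $\eta$-free edges, and suppose that some component contains no fixed vertex. Raising all its vertices by $\eta$ gives a feasible plan, and so does lowering them by $\eta$. The two costs sum to at most twice the optimum, so both plans are optimal. The lowered plan contradicts Definition 1. The length bound holds because fewer than $2T$ vertices are not fixed. □

**Lemma 2.** *In a canonical plan, every run has finite depth. Moreover, each value $z\in\{X_t,Y_t\}$ satisfies the following, for suitable indices $a,b,i$:*

*(a) $z\equiv D_a \pmod g$;*

*(b) $z$ is within $2TC_{\min}$ of a number congruent to $D_b$ modulo $C_{\max}$;*

*(c) $|z-D_i|\le 2T\kappa C_{\max}$.*

*Proof.* Apply Lemma 1 three times.

For small $\eta$, every edge that is not free is a zero inventory or a shipment that is a multiple of its vehicle capacity. The path therefore moves within runs and between touching runs. It ends in an anchored run or in a run that touches one, since both inventories vanish at times $0$ and $T$. This proves finite depth and (a).

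For $\eta=C_{\min}$, every edge that is not free has a value within $C_{\min}$ of a multiple of $C_{\max}$. Here we use (F3) for the smaller vehicles and (F2) for the larger ones. This proves (b).

For $\eta=\kappa C_{\max}=\operatorname{lcm}(C_1,C_2)$, every edge that is not free has a value below $\eta$. This proves (c). □

The next result is the structural core of the paper.

**Theorem 1.** *Consider a canonical plan of 2-ELS-FS with $h_2>0$.*

*(a) If $h_1\le h_2$, every outbound run is anchored.*

*(b) If $h_1>h_2$, every run has depth at most $2K+2$.*

*Proof.* An outbound run that is not anchored contains neither $0$ nor $T$. It therefore has the form $\{f,\dots,l-1\}$, where $f$ and $l$ are FOPs.

(a) Lower $Y$ on such a run by a small $\varepsilon>0$. The plan remains feasible and needs no further vehicle. Its cost changes by $(h_1-h_2)(l-f)\varepsilon\le0$, which contradicts Definition 1.

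(b) Fix the vehicle numbers at $\lceil x_t^e/C_e\rceil$. The plan is then an optimal solution of a linear minimum-cost flow problem. Take optimal node prices: $0$ at the supplier, $\mu_t$ at the warehouse and $\lambda_t$ at the retailer. They satisfy:

- $\mu_{t+1}\le\mu_t+h_1$, with equality if $s_t^1>0$;
- $\lambda_{t+1}\le\lambda_t+h_2$, with equality if $s_t^2>0$;
- $\mu_t=0$ at every FIP, and $\lambda_t=\mu_t$ at every FOP;
- $\mu_t\ge0$ at every FOP, because a path of positive flow joins the supplier to that warehouse node.

Let $R_0,\dots,R_m$ be a shortest chain from $R_0$, and assume $m\ge3$. The runs $R_{m-2},R_{m-4},\dots$ with positive index are $n=\lfloor(m-1)/2\rfloor$ distinct outbound runs, none of them anchored. Write them in time order as $J_i=\{f_i,\dots,l_i-1\}$ for $i=1,\dots,n$. Each $J_i$ touches two different inbound runs, so there is an FIP $\tau_i$ with $f_i<\tau_i<l_i$.

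We claim that every outbound run $J=\{f,\dots,l-1\}$ with $f_1\le f<l\le l_n$ has $s^1>0$ throughout or $s^2>0$ throughout. Otherwise $J$ is anchored and contains a time $t$ with $s_t^1=0$. The union of $R_1,\dots,R_{m-2}$ is an interval containing $J_1$ and $J_n$, so $t\in R_j$ for some $j\le m-2$. Since $R_j$ is not anchored, it is not $J$. It is therefore an inbound run that touches $J$. Then $R_0,\dots,R_j,J$ is a shorter chain, which is impossible.

If $s^1>0$ on $J$, then $\mu_l-\mu_f=h_1(l-f)$. If $s^2>0$ on $J$, then $\mu_l-\mu_f=\lambda_l-\lambda_f=h_2(l-f)$. In both cases $\mu_l-\mu_f\ge h_2(l-f)$. Summing over the outbound runs between $f_1$ and $l_i$, and using $\mu_{f_1}\ge0$ and $\mu_{\tau_i}=0$, gives

$$h_2(l_i-f_1)\le\mu_{l_i}\le h_1(l_i-\tau_i).$$

Rearranging yields $l_i-f_1\ge\gamma(\tau_i-f_1)$. Since $\tau_1-f_1\ge1$ and $\tau_{i+1}>l_i$, induction gives $\gamma^n\le l_n-f_1<T$. Hence $n\le K$ and $m\le2K+2$. □

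**Remark 1.** Runs replace the subplans of Kulkarni and Bansal. Theorem 1(a) of their preprint allows at most one fractional production period per subplan, but full outbound vehicles can force more. Take $d=(0,0,3)$, one inbound vehicle of capacity 2, one outbound vehicle of capacity 1, and a positive warehouse holding rate as the only cost. The unique optimum is $x^1=x^2=(1,1,1)$. It forms a single subplan with three fractional production periods. Polynomial solvability of the one-vehicle problem is unaffected, since it also follows from Ahmed et al. (2016). We have not compared the preprint with the journal version.

### 3.2. Bounding the Inventories

A short chain determines a cumulative shipment once we know how many vehicles each of its runs contains. The next lemma limits these numbers.

**Lemma 3.** *Consider a canonical plan of 2-ELS-FS with $h_2>0$. If $h_1\le h_2$, then $s_t^1<C_1$ and $s_t^2<C_2$ for all $t$. If $h_1>h_2$, then $X_t-D_t\le2\rho TC_{\max}$ for all $t$.*

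*Proof.* List the vehicle loads of echelon $e$ in order of dispatch, and let $\mathcal L_e$ be the set of their partial sums, including $0$. Send every load as late as possible:

$$Y'_t=\min\{v\in\mathcal L_2:v\ge D_t\},\qquad X'_t=\min\{v\in\mathcal L_1:v\ge Y'_t\}.$$

This plan uses no more vehicles in either echelon and satisfies $X'\le X$ and $Y'\le Y$. Its inventories are below $C_1$ and $C_2$, respectively.

The holding cost of a plan is $\sum_t\big(h_1(X_t-D_t)+(h_2-h_1)(Y_t-D_t)\big)$. If $h_1\le h_2$, the new plan is therefore optimal, and it equals the canonical plan by Definition 1.

If $h_1>h_2$, the holding cost of the canonical plan is at most that of the new plan, which is at most $2Th_1C_{\max}$. It is also at least $h_2(X_t-D_t)$ for every $t$. □

### 3.3. Computing an Optimal Plan

**Lemma 4.** *Suppose that we are given sets $V_1,\dots,V_{T-1}$ of size at most $M$, such that some optimal plan has $X_t,Y_t\in V_t$ for all $t$. Then an optimal plan can be found in $O(TM^3)$ operations.*

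*Proof.* Put $V_0=\{0\}$, $V_T=\{D_T\}$ and $\Gamma_0(0,0)=0$. For $X,Y\in V_t$ and $Y'\in V_{t-1}$, compute

$$\Gamma'_t(X,Y')=\min_{X'\in V_{t-1},\,X'\le X}\big\{\Gamma_{t-1}(X',Y')+F_t^1(X-X')\big\},$$

$$\Gamma_t(X,Y)=h_t^1(X-Y)+h_t^2(Y-D_t)+\min_{Y'\in V_{t-1},\,Y'\le Y}\big\{\Gamma'_t(X,Y')+F_t^2(Y-Y')\big\}.$$

Set $\Gamma_t(X,Y)=\infty$ unless $X\ge Y\ge D_t$. Then $\Gamma_T(D_T,D_T)$ is the least cost of a plan with values in the given sets. Each period takes $O(M^3)$ operations. □

**Theorem 2.** *Problem 2-ELS-FS can be solved in $O(T^7)$ operations if $h_1\le h_2$ or $h_2=0$. If $h_1>h_2>0$, it can be solved in $O\big((K+1)^9(T+1)^{6K+28}\big)$ operations.*

*Proof.* See Appendix A.

For fixed holding rates, the second bound is $T^{6\log_\gamma T+O(1)}$. It is polynomial if $\rho\le1+T^{-\varepsilon}$ for a fixed $\varepsilon>0$, because then $K\le1/\varepsilon$.

## 4. Exact Algorithm for Concave and Time-Varying Costs

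Theorem 1 and Lemma 3 use stationary costs, but Lemma 2 does not. Its three parts locate a cumulative shipment at the scales $g$, $C_{\max}$ and $\operatorname{lcm}(C_1,C_2)$. Together they leave a number of candidates that depends on the capacities only through $\kappa$.

**Theorem 3.** *Problem 2-ELS-F can be solved in $O(T^{16}\kappa^6)$ operations.*

*Proof.* See Appendix B.

## 5. Lower Bounds for 2-ELS-FS

Throughout this section, $h_1>h_2\ge1$ are integers and $\delta=h_1-h_2$.

We choose the demands so that a lot-for-lot plan fills its inbound vehicles and leaves $b_t$ units of space on its outbound vehicles in period $t$. Stock that is bought on an extra inbound vehicle can use this space free of charge. The last demand makes it necessary to move a prescribed quantity $B$ to the retailer in this way.

### 5.1. A Selection Problem and Its Embedding

The data are a horizon $T$, an integer $q\ge1$, and nonnegative integers $b_1,\dots,b_{T-1}$ with sum $\beta\ge1$. For $S\subseteq\{1,\dots,T-1\}$, let $\tau_S(t)$ be the largest element of $S$ that is at most $t$, or $-\infty$ if there is none. Define

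$$\pi_S(t)=h_2t-h_1\big(t-\tau_S(t)\big),\qquad \Phi(S)=\sum_{t<T}b_t\,\pi_S(t)^+-q|S|,\qquad Q(S)=\sum_{t<T:\ \pi_S(t)>0}b_t .$$

The set $S$ represents the periods with an extra inbound vehicle. The quantity $\pi_S(t)$ is the holding cost saved by a unit that moves to the retailer in period $t$, compared with a unit stored there from time $0$.

Let $\Phi^*=\max_S\Phi(S)\ge0$, and call the sets that attain it *maximizers*. The data are *regular* if every maximizer $S$ has $\pi_S(t)\ne0$ whenever $b_t>0$.

**Lemma 5.** *If $S$ is a maximizer, then $b_\tau>0$ for every $\tau\in S$.*

*Proof.* Suppose that $\tau\in S$ and $b_\tau=0$. If no period $t$ with $\tau_S(t)=\tau$ contributes a positive term to $\Phi(S)$, deleting $\tau$ increases $\Phi$ by at least $q$. Otherwise $\tau+1<T$ and $\tau+1\notin S$, and replacing $\tau$ by $\tau+1$ strictly increases $\Phi$. □

**Lemma 6.** *Suppose that we are given regular data, the value $\Phi^*$, an integer $B\in[0,\beta]$, and any capacities with $\kappa>(T+1)\beta$. In polynomial time, we can construct an instance of 2-ELS-FS with these capacities, horizon $T$ and holding rates $h_1,h_2$, together with a budget $Z$. A plan of cost at most $Z$ exists if and only if some maximizer $S$ has $Q(S)=B$.*

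*Proof.* We may assume $g=1$. Otherwise, we build the instance for $C_1/g$ and $C_2/g$, and multiply its demands, charges and budget by $g$.

Put $a_t=0$ for $t<T$, and $a_T=b_T=-B$. By the Chinese remainder theorem, choose $d_t\in[C_1C_2,2C_1C_2)$ such that

$$u_t=\frac{d_t+a_t}{C_1}\qquad\text{and}\qquad v_t=\frac{d_t+b_t}{C_2}$$

are integers. Set

$$q_1=q,\qquad q_2=h_2TB+1,\qquad Z_0=q_1\sum_t u_t+q_2\sum_t v_t,\qquad Z=Z_0+h_2TB-\Phi^* .$$

Write $\sigma_t=s_t^1+s_t^2$, and let $\Delta$ denote the change from period $t-1$ to period $t$. Then $x_t^1=d_t+\Delta\sigma_t$ and $x_t^2=d_t+\Delta s_t^2$.

*Sufficiency.* Let $S$ be a maximizer with $Q(S)=B$. Start from the lot-for-lot plan and reduce both shipments of period $T$ by $B$. For each $t<T$ with $\pi_S(t)>0$, bring $b_t$ additional units to the warehouse in period $\tau_S(t)$ and ship them to the retailer in period $t$.

This plan uses at most $v_t$ outbound vehicles in period $t$. It uses at most $u_t$ inbound vehicles, plus one if $t\in S$, because $B<C_1$. Each unit advanced to period $t$ incurs the holding cost

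$$h_1\big(t-\tau_S(t)\big)+h_2(T-t)=h_2T-\pi_S(t).$$

The total cost is therefore at most $Z_0+h_2TB-\Phi(S)=Z$.

*Necessity.* Consider a plan of cost at most $Z$. It needs at least $D_T/C_1\ge\sum_tu_t$ inbound vehicles. It needs at least $D_T/C_2>\sum_tv_t-1$ outbound vehicles, and hence at least $\sum_tv_t$.

Since $Z\le Z_0+h_2TB$, the plan uses exactly $\sum_tv_t$ outbound vehicles and has holding cost at most $h_2TB$. Thus $0\le s_t^2\le\sigma_t\le TB$ for all $t$. It follows that $|\Delta\sigma_t-a_t|$ and $|\Delta s_t^2-b_t|$ are at most $(T+1)\beta<C_{\min}$. The vehicle numbers in period $t$ are therefore exactly

$$u_t+\mathbf 1[\Delta\sigma_t>a_t]\qquad\text{and}\qquad v_t+\mathbf 1[\Delta s_t^2>b_t].$$

Consequently, $\Delta s_t^2\le b_t$ for all $t\le T$. With $S=\{t<T:\Delta\sigma_t>0\}$, the vehicles cost at least $Z_0+q|S|$.

We now bound the holding cost. For $\theta\in\{-\tfrac12,0,\tfrac12\}$, define

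$$\lambda_t=h_2t+\theta,\qquad \mu_t=\min\{\lambda_t,\ h_1(t-\tau_S(t))\}\ \ (t<T),\qquad \mu_T=0 .$$

For $t\ge1$, we have $0\le\mu_t\le\lambda_t$ and $\mu_{t+1}-\mu_t\le h_1$. Also, $\mu_t=0$ on $S$, so $\mu_t\Delta\sigma_t\le0$ for all $t$. Summation by parts gives

$$\begin{aligned}
\sum_{t<T}(h_1s_t^1+h_2s_t^2)&\ge\sum_{t<T}\big((\mu_{t+1}-\mu_t)s_t^1+(\lambda_{t+1}-\lambda_t)s_t^2\big)\\
&=-\sum_{t\le T}\big(\mu_t\Delta\sigma_t+(\lambda_t-\mu_t)\Delta s_t^2\big)\\
&\ge(h_2T+\theta)B-\sum_{t<T}b_t\big(\pi_S(t)+\theta\big)^+ .
\end{aligned}$$

With $\theta=0$, we obtain $Z\ge Z_0+h_2TB-\Phi(S)$, so $S$ is a maximizer. By regularity, $\pi_S(t)$ is a nonzero integer or $-\infty$ whenever $b_t>0$. For $\theta=\pm\frac12$, the bound therefore reads $Z\ge Z+\theta\,(B-Q(S))$. Hence $Q(S)=B$. □

### 5.2. Fixed Holding Rates

Since $\pi_S(t)=h_1\tau_S(t)-\delta t$, an extra vehicle in period $\tau$ is useless after time $\gamma\tau$. Windows at geometrically increasing times are therefore independent. In each window, we make $N$ dispatch times tie exactly, and we prescribe the quantities that they carry modulo a given number.

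**Lemma 7.** *Let $k,N\ge2$ and $U\ge1$ be integers, and let $w_{ij}\in[0,U)$ be integers for $i\le k$ and $j\le N$. We can construct regular data, and compute $\Phi^*$, in time polynomial in $T$, $\log U$ and $\log h_1$, such that*

$$T\le\gamma^{k}(16\rho+2k+1)N,\qquad \beta\le h_1T^4U .$$

*The maximizers correspond one-to-one to the tuples $(j_1,\dots,j_k)\in\{1,\dots,N\}^k$, and the maximizer $S$ of such a tuple satisfies*

$$Q(S)\equiv\delta\sum_{i=1}^k w_{ij_i}\pmod{\delta U}.$$

*Proof.* Window $i$ consists of the periods $\alpha_i,\dots,\omega_i$, where

$$\alpha_1=\lceil16\rho N\rceil,\qquad \omega_i=\alpha_i+2N-2,\qquad \alpha_{i+1}=\lfloor\gamma\omega_i\rfloor+1 .$$

Put $T=\omega_k+1$ and $q=h_1h_2T^3U$, and let $b_t=0$ outside the windows. The inequality $\alpha_{i+1}+2N\le\gamma(\alpha_i+2N)+2N$ gives the bound on $T$.

*Step 1. Data within a window.* Drop the index $i$. Put $\tau_j=\alpha+2(j-1)$ for $j\le N$, and let

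$$\hat Q=\frac{q}{h_2\alpha}\ \ge\ h_1T^2U .$$

Let $Q_N$ be the least integer greater than $\hat Q$ that is congruent to $\delta w_N$ modulo $\delta U$. For $j=N-1,\dots,1$, let $Q_j$ be the least integer with

$$Q_j\ge(1+2\rho/\tau_j)\,Q_{j+1},\qquad Q_j\equiv\delta w_j\pmod{\delta U}.$$

For $j<N$, define

$$z_j=Q_j-Q_{j+1},\qquad r_j=\frac{h_2\tau_jz_j-2h_1Q_{j+1}}{\delta},\qquad b_{\tau_j}=z_j-r_j,\qquad b_{\tau_j+1}=r_j .$$

Finally, put $b_{\tau_N}=Q_N$.

Each $r_j$ is an integer, because all $Q_j$ are multiples of $\delta$. The minimality of $Q_j$ gives $0\le r_j<h_2TU$. Also, $z_j>2\hat Q/T\ge2h_1TU$. Hence all $b_t$ are nonnegative integers, and those from $\tau_j$ to the end of the window sum to $Q_j$.

Since $2\rho/\tau_j\le1/(8N)$ and $N\le T/16$, we have

$$Q_1\le\Big(1+\frac1{8N}\Big)^N\big(\hat Q+N\delta U\big)<2\hat Q .$$

Summing over the windows and using $2k\le T$ gives the bound on $\beta$.

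*Step 2. Independence of the windows.* By Lemma 5, we need only consider sets $S$ that lie in the windows. Let $t$ be in window $i$. If $\tau_S(t)$ is in the same window, then

$$\pi_S(t)\ge h_2\alpha_i-2Nh_1>0.$$

Otherwise $\pi_S(t)=-\infty$ or $\pi_S(t)\le h_1\omega_{i-1}-\delta\alpha_i<0$. The data are thus regular, and $\Phi$ is a sum of independent contributions from the windows.

*Step 3. One vehicle in a window.* Choosing only $\tau$ contributes $P(\tau)-q$, where

$$P(\tau)=\sum_{t=\tau}^{\omega}b_t\big(h_2t-h_1(t-\tau)\big).$$

For $j<N$, direct calculation gives

$$P(\tau_j)-P(\tau_{j+1})=h_2\tau_jz_j-\delta r_j-2h_1Q_{j+1}=0,$$

$$P(\tau_j+1)-P(\tau_{j+1})=h_2(\tau_j+1)r_j-h_1Q_{j+1}<h_2^2T^2U-h_1\hat Q<0 .$$

So $P$ is maximized exactly at $\tau_1,\dots,\tau_N$. Its maximum is $P^*=h_2\omega Q_N>q$. These choices are therefore also better than choosing no vehicle.

*Step 4. Several vehicles in a window.* Compared with using only the earliest of them, each $\pi_S(t)$ rises by at most $2Nh_1$. The total gain is at most

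$$2Nh_1Q_1\le\frac{h_2\alpha}{8}\cdot2\hat Q=\frac q4,$$

while the additional charge is at least $q$. Such a choice is never optimal.

The maximizers therefore consist of one time $\tau_j$ from each window, and that time adds $Q_j$ to $Q(S)$. The value $\Phi^*$ is the sum of $P^*-q$ over the windows. □

ETH states that, for some $\varepsilon'>0$, 3-SAT on $n$ variables cannot be solved in $O(2^{\varepsilon' n})$ time. We use the following standard consequence of the sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction to Subset Sum (Cormen et al. 2009, Section 34.5.5). Under ETH, there are constants $\varepsilon,c_0>0$ such that Subset Sum on $n$ numbers with total below $2^{c_0n}$ cannot be solved in $O(2^{\varepsilon n})$ time.

**Theorem 4.** *Assume ETH. There is an absolute constant $c>0$ with the following property. For every fixed pair of integers $h_1>h_2\ge1$, problem 2-ELS-FS with these holding rates cannot be solved in time $T^{c\log_\gamma T}|I|^{O(1)}$, nor in time $\kappa^c|I|^{O(1)}$. This holds even when $C_1=C_2+1$.*

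*Proof.* In this proof, logarithms without a subscript have base 2, and constants in $O(\cdot)$ may depend on $h_1$ and $h_2$.

Take such a Subset Sum instance with target $W$. Let $U$ be one more than the total of its numbers, and assume $0\le W<U$. Put

$$k=\Big\lceil\sqrt{n/\log\gamma}\,\Big\rceil,\qquad N=2^{\lceil n/k\rceil}.$$

Pad the instance with zeros and split it into $k$ groups of $\lceil n/k\rceil$ numbers. Let $w_{i1},\dots,w_{iN}$ be the subset sums of group $i$. For large $n$, Lemma 7 applies and gives data with

$$\log T\le2\sqrt{n\log\gamma}+O(\log n).$$

All sums $\sum_iw_{ij_i}$ lie in $[0,U)$. The Subset Sum instance is therefore solvable if and only if some maximizer has $Q(S)\equiv\delta W\pmod{\delta U}$.

At most $\gamma T^4+1$ integers $B\in[0,\beta]$ lie in this residue class. For each of them, apply Lemma 6 with $C_2=(T+1)\beta+1$ and $C_1=C_2+1$. We obtain $2^{O(\sqrt n)}$ instances, each of length $2^{O(\sqrt n)}$, and each with

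$$T^{\log_\gamma T}\le2^{4n+o(n)},\qquad \kappa\le2^{c_0n+o(n)} .$$

Either algorithm in the statement would solve Subset Sum in time $2^{c\max\{4,c_0\}n+o(n)}$. This contradicts ETH for $c=\varepsilon/(2\max\{4,c_0\})$. □

**Corollary 1.** *Under ETH, for every fixed pair of integers $h_1>h_2\ge1$, problem 2-ELS-FS is neither polynomially solvable nor NP-hard.*

*Proof.* Theorem 4 excludes a polynomial algorithm. NP-hardness and Theorem 2 would together give a quasi-polynomial algorithm for 3-SAT. □

### 5.3. Holding Rates as Part of the Input

When $\rho$ is large, the windows can be placed close together. Each of them then needs to encode only a binary choice.

**Theorem 5.** *The decision version of 2-ELS-FS is NP-complete, even when $h_2=1$, $h_1\le T$ and $C_1=C_2+1$.*

*Proof.* The vehicle numbers form a certificate, because the remaining problem is a linear minimum-cost flow.

For hardness, take a Subset Sum instance $w_1,\dots,w_m$ with target $0\le W\le\sum_iw_i$. Put

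$$n=2m,\qquad h_2=1,\qquad h_1=100n,\qquad A=10\delta\Big(1+\sum_iw_i\Big),\qquad B=mA+\delta W .$$

Let $z_i=A+\delta w_i$ for $i\le m$, and $z_i=A$ for $m<i\le n$. Any subset of the $z_i$ with sum $B$ has exactly $m$ elements. Such a subset exists if and only if the Subset Sum instance is solvable.

Define

$$t_i=150n+3i,\qquad T=t_n+2,\qquad q=150nA,\qquad r_i=\frac{z_it_i-q}{\delta}.$$

Set $b_{t_i}=z_i-r_i$ and $b_{t_i+1}=r_i$, and let all other $b_t$ be zero. Since $A\le z_i\le1.1A$ and $t_i\le153n$, each $r_i$ is an integer with $0<r_i<A/5$.

By Lemma 5, maximizers lie in the windows $\{t_i,t_i+1\}$. For $t$ in a window, $\pi_S(t)>0$ if $\tau_S(t)$ is in the same window. Otherwise $\pi_S(t)\le t-2h_1<0$. The data are thus regular, and the windows are independent. Window $i$ contributes as follows.

| Periods chosen | Contribution to $\Phi$ |
|---|---|
| none | $0$ |
| $t_i$ | $z_it_i-\delta r_i-q=0$ |
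| $t_i+1$ | $r_i(t_i+1)-q<0$ |
| both | $h_1r_i-q<0$ |

Hence $\Phi^*=0$, and the maximizers are exactly the subsets of $\{t_1,\dots,t_n\}$. For each of them, $Q(S)=\sum_{t_i\in S}z_i$. Lemma 6, with $C_2=(T+1)\beta+1$ and $C_1=C_2+1$, completes the reduction. □

The hardness is weak, because the algorithm of Theorem 3 is pseudo-polynomial. The choice $C_1=C_2+1$ is only for concreteness: by Lemma 6, both reductions work for every pair of capacities with $\kappa>(T+1)\beta$.

## 6. Concluding Remarks

We studied two-echelon lot-sizing with an unlimited fleet of one vehicle size in each echelon. With stationary costs, the problem is polynomial when $h_1\le h_2$. For fixed $h_1>h_2>0$, it has complexity $T^{\Theta(\log_\gamma T)}$ under ETH. It is NP-complete when the holding rates are part of the input. With concave time-varying costs, it is polynomial in $T$ and $\kappa$.

We have not optimized the constants in the exponents, and three questions remain open:

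1. Is the problem polynomial when $h_1\le h_2$ but the vehicle charges vary arbitrarily over time?
2. Does Theorem 2 extend to finite fleets whose sizes are given in binary?
3. With three or more echelons and fixed holding rates, is the stationary problem still quasi-polynomial?

## Appendices

### Appendix A: Proof for Theorem 2

If $h_2=0$, shipping everything to the retailer in period 1 uses the fewest vehicles and incurs no holding cost. Assume from now on that $h_2>0$, and fix a canonical plan.

**Case $h_1\le h_2$.** By Theorem 1(a) and Lemma 3,

$$Y_t=D_t+\big((D_a-D_t)\bmod C_2\big)$$

for some $a$. This leaves $T+1$ candidates for each $Y_t$. By Lemma 2, the inbound run that contains $t$ touches an outbound run at some time $b$. By Lemma 3,

$$X_t=Y_t+\big((Y_b-Y_t)\bmod C_1\big).$$

There are $O(T^2)$ choices for $b$ and $Y_b$, and hence $O(T^3)$ candidate pairs $(X_t,Y_t)$ per period. A shortest path through these $T$ layers, with an arc for each feasible transition, takes $O(T^7)$ operations.

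**Case $h_1>h_2$.** Let $H=\lceil2\rho T\rceil$, and let $z$ be $X_t$ or $Y_t$. Call one echelon with capacity $C_{\max}$ *large* and the other one *small*.

*Step 1. The residue of $z$ modulo $C_{\min}$.* By Theorem 1(b), the run of $z$ starts a chain $R_0,\dots,R_m$ with $m\le2K+2$. Put $t_0=t$. For $1\le i\le m$, let $t_i$ be a time at which $R_{i-1}$ and $R_i$ touch. Let $t_{m+1}=a$ be a time in $R_m$ with $s_a^2=0$.

Write $L^i$ for the sequence $X$ or $Y$ to which $R_i$ belongs. Then

$$z=D_a+\sum_{i=0}^m\big(L^i_{t_i}-L^i_{t_{i+1}}\big).$$

The terms from the small echelon vanish modulo $C_{\min}$. There are at most $K+2$ other terms. Each of them is a multiple of $C_{\max}$, and so equals

$$C_{\max}\big(\lfloor L^i_{t_i}/C_{\max}\rfloor-\lfloor L^i_{t_{i+1}}/C_{\max}\rfloor\big).$$

By Lemma 3, $\lfloor L^i_u/C_{\max}\rfloor-\lfloor D_u/C_{\max}\rfloor\in[0,H]$ for every time $u$. Therefore

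$$z\equiv D_a+C_{\max}\Big(j+\sum_{i=1}^{K+2}\big(\lfloor D_{u_i}/C_{\max}\rfloor-\lfloor D_{u'_i}/C_{\max}\rfloor\big)\Big)\pmod{C_{\min}}$$

for some times $u_i,u'_i$ and some integer $j$ with $|j|\le(K+2)H$. Enumerating $a$, $j$ and these times gives $O\big((K+1)\rho(T+1)^{2K+6}\big)$ residues.

*Step 2. The value of $z$.* By Lemmas 2(b) and 3, $z$ is within $2TC_{\min}$ of a number that is congruent to some $D_b$ modulo $C_{\max}$ and lies in

$$[\,D_t-2TC_{\max},\ D_t+(H+2T)C_{\max}\,].$$

There are $O(\rho T^2)$ such numbers. Each of them, combined with a residue from Step 1, leaves at most $4T+1$ values. We thus obtain a candidate set $V_t$ of size

$$M=O\big((K+1)\rho^2(T+1)^{2K+9}\big).$$

*Step 3. Running time.* Lemma 4 takes $O\big((K+1)^3\rho^6(T+1)^{6K+28}\big)$ operations, which dominates the enumeration. Finally, $\ln\gamma\le1/(\rho-1)$ gives

$$(\rho-1)\ln T\le\log_\gamma T<K+1,$$

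so $\rho=O(K+1)$. This proves the stated bound. □

### Appendix B: Proof for Theorem 3

Let $z$ be a value $X_t$ or $Y_t$ of a canonical plan. By Lemma 2(b), $z\equiv D_b+\xi\pmod{C_{\max}}$ for some $b$ and some $\xi$ with $|\xi|\le2TC_{\min}$. Since $g$ divides $C_{\max}$, Lemma 2(a) gives $\xi\equiv D_a-D_b\pmod g$ for some $a$.

For each pair $(a,b)$, this leaves at most $4T\kappa+1$ values of $\xi$. Hence there are $O(T^3\kappa)$ possible residues of $z$ modulo $C_{\max}$. By Lemma 2(c), each residue leaves at most $(T+1)(4T\kappa+1)$ values of $z$.

The resulting candidate set has size $M=O(T^5\kappa^2)$ and can be enumerated directly. Lemma 4 then takes $O(T^{16}\kappa^6)$ operations. □
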